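\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\parrow}{\overset{\mathrm{P}}{\rightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE Repeated Imputation Corrects Misspecified Mixture\\[4pt] Clustering up to a Sharp Factor of $\sqrt{2}$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Minin, O'Brien and Seregin observed in a simulation that clustering with a wrong mixture model improves when the components are re-estimated by kernel density estimates weighted by the imputed labels. We ask how much of the misspecification this step removes when it is repeated. For smooth, well-separated components of unknown shape, in any fixed dimension, we find the exact error exponent as a function of the number of steps. It rises strictly from the plug-in exponent until it reaches the Bayes exponent. The imputed probabilities eventually settle at a beta distribution function of the true posterior probabilities. As a result, the number of errors is asymptotically an explicit multiple of the number made by the Bayes rule. This multiple is always below $\sqrt2$, and no smaller bound holds. For two components that meet at a single point, we remove the remaining factor by a recalibration based on two counts.
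\end{abstract}

\section{Introduction}

Mixture models used for clustering are usually chosen for convenience, and the shapes of their components are usually wrong. When the clusters are well separated, classification errors occur in the tails of the components, where a wrong shape matters most. \citet{Minin2009} proposed a simple remedy as an instance of their imputation estimators. One fits the wrong model, uses its membership probabilities as weights in kernel estimates of the component densities, and classifies again. They fitted a normal mixture to log-normal data and found that this brought the accuracy close to that of the correct model. They proved that imputation reduces bias in a problem from molecular evolution, but their evidence for clustering was numerical.

The remedy returns new membership probabilities, so it can be applied again. How much of the misspecification can it remove? There are reasons to expect very little. A mixture of unrestricted densities is not identifiable, and endless repetition on a connected sample gives all observations the same probabilities.

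The iteration itself is known in other settings. \citet{Benaglia2009} alternate posterior weights with weighted kernel estimates, and rely on conditionally independent coordinates for identifiability. Without such a restriction the iteration propagates labels by a random walk on the sample, as in \citet{Szummer2002} and \citet{Lin2010}. \citet{Nadler2006} describe the diffusion limit of this walk and relate clusters to its metastable states. For nonparametric mixtures with small overlap, \citet{Schiebinger2015} and \citet{Garcia2021} show that spectral embeddings place most of the sample in nearly orthogonal cones, but they do not determine the error relative to the Bayes rule. \citet{Aragam2020} recover the Bayes partition of a fixed mixture under conditions that make the components identifiable. When the parametric family is known, iterative algorithms attain the optimal error exponent \citep{Lu2016,Chen2021,Dreveton2024}, which still leaves a subexponential factor undetermined. On the imputation side, \citet{Bonhomme2022} prove that averages of posterior expectations minimize worst-case specification error locally. Their results concern population averages and do not cover the classification of individuals.

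In this paper we determine both the error exponent and the leading constant of repeated imputation, with no parametric assumption on the components. After defining the iteration and the model, we show that a misspecified normal mixture is a valid starting point. We then follow the iteration in time. With a small bandwidth, a single step leaves the plug-in exponent unchanged, while repeated steps raise it steadily to the Bayes exponent. Next, we find the values at which the imputed probabilities settle. They are miscalibrated whenever two neighboring components decay at different rates, and we show that this costs at most a factor of $\sqrt2$. It suffices that the Bayes rule itself is expected to make more than a power of $\ln n$ errors. Finally, we show how to estimate and undo the miscalibration. All proofs are in the Appendix.

\section{Repeated imputation estimators}

Let $(h_i,y_i)$, $i=1,\dots,n$, be iid, where the label $h_i\in\{1,\dots,k\}$ is hidden and $y_i\in\mathbb{R}^d$ is observed. We write $p_j$ for the density of component $j$ multiplied by its mixing proportion. Then $p=\sum_j p_j$ is the density of $y_i$, and $u_j=p_j/p$ is the true posterior probability of label $j$. The Bayes rule maximizes $u_j(y_i)$. We denote its number of errors by $N^*$ and its risk by
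\[
R^*=\int\bigl(p-\max_j p_j\bigr).
\]

Let $K$ be a bounded, symmetric, compactly supported probability density with identity covariance matrix and $K(0)>0$, and let $b>0$ be a bandwidth. A working model supplies membership probabilities $\hat z^{(0)}_{ij}=\hat z_j(y_i)$, computed from $y_1,\dots,y_n$ alone. For $t\ge1$ put
\begin{equation}
\hat p^{(t)}_j(y)=\frac{1}{nb^d}\sum_{i=1}^n \hat z^{(t-1)}_{ij}K\Bigl(\frac{y_i-y}{b}\Bigr),
\qquad
\hat z^{(t)}_{ij}=\frac{\hat p^{(t)}_j(y_i)}{\sum_l \hat p^{(t)}_l(y_i)}.
\label{iter}
\end{equation}
We assign observation $i$ to a label maximizing $\hat z^{(t)}_{ij}$ and let $N_t$ be the number of errors. Thus $t=0$ gives plug-in clustering, and $t=1$ gives the imputation clustering of \citet{Minin2009}.

The denominator in (\ref{iter}) does not depend on $t$, so the iteration is linear. Given the data, let $Y_0,Y_1,\dots$ be the Markov chain on the sample that moves from $y$ to $y_i$ with probability proportional to $K((y_i-y)/b)$. Then
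\begin{equation}
\hat z^{(t)}_{ij}=\E\bigl[\hat z_j(Y_t)\mid Y_0=y_i\bigr].
\label{walk}
\end{equation}
The mean step of this walk is the mean shift vector of \citet{Fukunaga1975}, which points toward higher density. Repeated imputation therefore consults the working model near the cluster centers, where its classification is reliable.

\section{Mixtures with well-separated components}

\subsection{The true model}

We consider components on an open set $\Y\subseteq\mathbb{R}^d$ of the form
\begin{equation}
p_j(y)=\frac{\alpha_j}{Z_j}\,g_j(y)\,e^{-V_j(y)/\eps},\qquad Z_j=\int_{\Y} g_je^{-V_j/\eps}.
\label{model}
\end{equation}
The dispersion $\eps=\eps_n$ tends to zero as $n\to\infty$. The numbers $k\ge2$ and $d$, the proportions $\alpha_j>0$ and the unknown functions $g_j$, $V_j$ are fixed.

\begin{itemize}
\item[(C1)] The functions $g_j>0$ and $V_j\ge0$ are twice continuously differentiable. The sublevel sets of $V_j$ are compact, and the sets $M_j=\{V_j=0\}$ are nonempty and pairwise disjoint. For some $\eps_0>0$, $\int(1+|y|^2)g_je^{-V_j/\eps_0}<\infty$ for all $j$.
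\end{itemize}
The first level at which two components meet is
\[
V^*=\min_{j\ne l}\,\min_y\,\max\{V_j(y),V_l(y)\}>0.
\]
We call a point at which this minimum is attained a \emph{pass}.
\begin{itemize}
\item[(C2)] There are finitely many passes, and $\nabla V_j\ne0$ on $\{0<V_j\le V^*\}$ for all $j$.
\end{itemize}
No symmetry or convexity is required, and the components may have entirely different shapes and scales.

At a pass $y_s^*$ of the pair $(j,l)$, no direction decreases $\max\{V_j,V_l\}$. By (C2), both functions then equal $V^*$ and their gradients point in opposite directions. Three nonzero vectors cannot be pairwise opposite, so all other $V_m$ exceed $V^*$ there. We measure the asymmetry of the pass by
\[
\theta_s=\frac{|\nabla V_j(y_s^*)|}{|\nabla V_j(y_s^*)|+|\nabla V_l(y_s^*)|}\in(0,1).
\]
Fix small disjoint neighborhoods $\U_s$ of the passes and let $R_s=\int_{\U_s}(p-\max_jp_j)$. We show in the Appendix that $R^*=(1+o(1))\sum_sR_s$ and $-\eps\ln R^*\to V^*$. Thus $V^*$ is the Bayes error exponent.

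\subsection{Misspecified normal model}

We ask only that the working model has limiting decision regions and classifies the cluster centers correctly.
\begin{itemize}
\item[(C3)] There are disjoint open sets $A_j\supset M_j$ such that $\hat z_j\parrow1$ uniformly on compact subsets of $A_j$, and $\Y\setminus A_j$ is the closure in $\Y$ of $\bigcup_{l\ne j}A_l$.
\end{itemize}
A normal mixture has this property. To keep its likelihood bounded we use a constraint of the type introduced by \citet{Hathaway1985}.

\begin{proposition}
\label{normal}
Assume (C1), and suppose that each $M_j$ is a single point $m_j$ at which $V_j$ has a positive definite Hessian $S_j^{-1}$. Fit a normal mixture with $k$ components by maximum likelihood, requiring all eigenvalues of all covariance matrices to be within a fixed factor $\kappa$ of each other. If $S_1,\dots,S_k$ satisfy this constraint, then (C3) holds after relabeling, with
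\[
A_j=\{y\in\Y: Q_j(y)<Q_l(y)\text{ for all }l\ne j\},\qquad Q_j(y)=(y-m_j)^TS_j^{-1}(y-m_j).
\]
\end{proposition}

Our running example is the log-normal mixture with $\Y=(0,\infty)$, $g_j(y)=1/y$ and $V_j(y)=(\ln y-\mu_j)^2/(2\sigma_j^2)$, $j=1,2$. It has one pass, and
\begin{equation}
V^*=\frac{(\mu_2-\mu_1)^2}{2(\sigma_1+\sigma_2)^2},\qquad \theta=\frac{\sigma_2}{\sigma_1+\sigma_2}.
\label{lognormal}
\end{equation}
\citet{Minin2009} simulate the case $\eps=1$ with $(\mu_1,\mu_2,\sigma_1,\sigma_2)=(1.5,2.5,0.2,0.25)$. For these values the pass is at $y\approx6.99$. Since $m_j=e^{\mu_j}$ and $S_j=\sigma_j^2m_j^2$, the limiting normal model puts the boundary between the clusters at $y\approx6.23$.

\section{Classification errors: asymptotic behavior}

In the theorems below we assume that the bandwidth satisfies
\begin{equation}
b/\eps\to0\qquad\text{and}\qquad nb^{4d}e^{-V^*/\eps}\ge\ln n.
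\label{band}
\end{equation}
Two components overlap in a layer whose width is of order $\eps$. The first condition lets the kernel resolve this layer, and the second puts enough observations in it.

\subsection{Partial correction}

Let $\varphi_j^\tau(y)$ be the solution at time $\tau$ of $\dot y=-\nabla V_j(y)$ started at $y$. Define
\[
I(\tau)=\min\Bigl\{V^*,\ \min_j\,\inf\bigl\{V_j(y):\varphi_j^\tau(y)\notin A_j\bigr\}\Bigr\}.
\]

\begin{theorem}
\label{partial}
Assume (C1)--(C3) and (\ref{band}). If $tb^2/\eps\to\tau\in[0,\infty)$, then
\[
-\eps\ln(N_t/n)\parrow I(\tau).
\]
Moreover, there is $c_0>0$ such that $I(\tau')\ge\min\{V^*,\,I(\tau)+c_0(\tau'-\tau)\}$ whenever $\tau'>\tau$.
\end{theorem}

The plug-in exponent is $I(0)$. Any bounded number of steps also corresponds to $\tau=0$. If the plug-in exponent is suboptimal, then every $\tau>0$ improves it strictly, and a finite $\tau$ makes it optimal. In the running example, $I(0)\approx1.36$ and $V^*\approx2.47$, so the plug-in error rate is roughly $(R^*)^{0.55}$. The Bayes exponent is reached when the flow has carried the pass to the normal boundary, at $\tau\approx\int_{6.23}^{6.99}dy/V_1'(y)\approx0.52$.

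\subsection{The limit of the correction}

We now continue the iteration, with
\begin{equation}
tb^2/\eps\to\infty\qquad\text{and}\qquad \eps\ln(tb^2)\to0.
\label{time}
\end{equation}
For example, $t=\lceil b^{-2}\rceil$ satisfies (\ref{time}) and requires no knowledge of $\eps$.

Let $B_\theta$ be the distribution function of the $\mathrm{Beta}(2\theta,2-2\theta)$ law, and let $G_\theta(x)=B_\theta(e^x/(1+e^x))$ be the same function on the logit scale. Put
\begin{equation}
x_\theta=G_\theta^{-1}(1/2),\qquad \rho(\theta)=(1-\theta)e^{-\theta x_\theta}+\theta e^{(1-\theta)x_\theta}.
\label{rho}
\end{equation}
On the neighborhood $\U_s$ of a pass of the pair $(j,l)$, define
\[
\zeta_l=B_{\theta_s}(u_l),\qquad \zeta_j=1-\zeta_l,\qquad \zeta_m=0\ \text{ for } m\ne j,l.
\]
Outside these neighborhoods, put $\zeta_m=u_m$ for all $m$. Finally, let
\[
\Omega=\bigl\{y:\min_jV_j(y)\le V^*+2d\,\eps\ln(1/\eps)\bigr\}.
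\]

\begin{theorem}
\label{main}
Assume (C1)--(C3), (\ref{band}) and (\ref{time}).
\begin{itemize}
\item[(a)] We have $\Pr(y_1\notin\Omega)=o(R^*)$ and
$\displaystyle\max_{i:\,y_i\in\Omega}\max_j\bigl|\hat z^{(t)}_{ij}-\zeta_j(y_i)\bigr|\parrow0$.
\item[(b)] The numbers of errors satisfy
\[
\frac{N_t}{N^*}-\frac{\sum_s\rho(\theta_s)R_s}{\sum_sR_s}\parrow0.
\]
In particular, $N_t/N^*\parrow\rho(\theta)$ if there is a single pass.
\item[(c)] For every $\theta\in(0,1)$, $1\le\rho(\theta)<\sqrt2$. The value $1$ occurs only at $\theta=1/2$, and $\rho(\theta)\to\sqrt2$ as $\theta\to0$ or $\theta\to1$.
\end{itemize}
\end{theorem}

By (\ref{lognormal}), every $\theta$ occurs among log-normal mixtures, so the constant $\sqrt2$ is sharp. The running example has $\theta=5/9$ and $\rho(5/9)\approx1.012$. Repeated imputation thus replaces an error rate of roughly $(R^*)^{0.55}$ by one that is about $1.2\%$ above the Bayes risk. When one component is three times as steep as the other at the pass, the factor is $\rho(1/4)\approx1.20$.

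An informal calculation shows where the beta law comes from. Across a pass, use $x=\ln(p_l/p_j)$ as a coordinate. Both tails are nearly exponential, so $p$ is nearly proportional to
\[
q_\theta(x)=e^{-\theta x}+e^{(1-\theta)x}.
\]
The walk resembles a diffusion with invariant density $p^2$. The probability that such a diffusion leaves on the side of component $l$ is proportional to $\int_{-\infty}^xq_\theta^{-2}$, a standard formula in the study of metastability \citep{Bovier2015}. After normalization this integral is $G_\theta(x)$.

The limit depends on neither the kernel nor the working model. The proof uses (C3) only near the sets $M_j$, so it also applies when the iteration starts from the true probabilities $u_j$. In that case, with a single pass, repeated imputation \emph{increases} the number of errors by the factor $\rho(\theta)$. This factor is the price of protection against misspecification.

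The condition on the sample size can be exchanged for an additive term.

\begin{corollary}
\label{universal}
Assume (C1)--(C3), and take $b=(\ln n)^{-2}$ and $t=\lceil(\ln n)^4\rceil$. For every sequence $\eps_n\to0$,
\[
\Pr\bigl\{N_t\le\sqrt2\,N^*+(\ln n)^{10d}\bigr\}\to1.
\]
\end{corollary}

\section{Recalibration}

Suppose that $k=2$ and that there is one pass, as is the case when $V_1$ and $V_2$ are strictly convex. Take $(j,l)=(1,2)$. By Theorem~\ref{main}, the miscalibration depends on the unknown shapes only through the number $\theta$. This number can be read from the skewness of the imputed probabilities around $1/2$. Let
\[
n_-=\#\bigl\{i:\tfrac14<\hat z^{(t)}_{i2}\le\tfrac12\bigr\},\qquad
n_+=\#\bigl\{i:\tfrac12<\hat z^{(t)}_{i2}\le\tfrac34\bigr\},
\]
and define
\[
\psi(\theta)=\int_{x_\theta}^{G_\theta^{-1}(3/4)}q_\theta(x)\,dx\Bigg/\int_{G_\theta^{-1}(1/4)}^{x_\theta}q_\theta(x)\,dx.
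\]
Let $\hat\theta$ solve $\psi(\hat\theta)=n_+/n_-$, with $\hat\theta=1/2$ if there is no solution. The recalibrated probabilities are $\tilde z_{i2}=B_{\hat\theta}^{-1}(\hat z^{(t)}_{i2})$. Let $\tilde N_t$ be the number of errors made by assigning label $2$ exactly when $\tilde z_{i2}>1/2$.

\begin{theorem}
\label{recal}
The function $\psi$ is continuous and strictly increasing on $(0,1)$. Under the conditions of Theorem~\ref{main}, with two components and one pass,
\[
\hat\theta\parrow\theta,\qquad
\max_{i:\,y_i\in\Omega}|\tilde z_{i2}-u_2(y_i)|\parrow0,\qquad
\tilde N_t/N^*\parrow1.
\]
\end{theorem}

Starting from a wrong model and using no labels, this procedure makes asymptotically as few errors as the rule that knows both component densities.

\section{Discussion}

For well-separated clusters, the partial correction observed by \citet{Minin2009} can be carried almost to completion by repetition. The working model is needed only to name the cluster centers. The boundaries then come from the data. Lack of identifiability does no harm to first order, because nearly all errors occur in thin layers where the observed density is close to a sum of two exponentials.

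Our results are asymptotic, the dimension is fixed, and we have not tried to reduce the powers of $b$ and $\ln n$. We make no quantitative claim about the original simulation, which used one step at $\eps=1$. The constant $\sqrt2$ is proved only for bandwidths that are small compared with the layer. When $b$ is of order $\eps$, we expect the limit to depend on the kernel. It would also be useful to extend the recalibration to mixtures with several passes, where each $\theta_s$ would have to be estimated from local counts.

\clearpage
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, and inequalities are asserted for large $n$.

\begin{proof}[Proof of Proposition \ref{normal}]
Put $w_i=(y_i-m_{h_i})/\sqrt\eps$, and write $\mathcal N(w;\nu,S)$ for the normal density. By Laplace's method and the moment condition in (C1), the law of $w_1$ given $h_1=j$ tends to $N(0,S_j)$, together with its second moments. The empirical law of the $(h_i,w_i)$ therefore converges in probability, weakly and with second moments, to the law with density $\alpha_j\mathcal N(w;0,S_j)$. By passing to subsequences we may assume almost sure convergence and argue for a fixed realization.

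Let $\ell_n$ be the maximized average log-likelihood plus $(d/2)\ln\eps$. The feasible parameters $(\alpha_j,m_j,\eps S_j)$ show that
\[
\liminf\ell_n\ge\ell^*=\sum_j\alpha_j\int\mathcal N(w;0,S_j)\ln\{\alpha_j\mathcal N(w;0,S_j)\}\,dw.
\]
Denote the fitted parameters by $(\hat\alpha_j,\hat\nu_j,\hat\Sigma_j)$ and the smallest fitted eigenvalue by $\eps a$. Let $W=(n\eps)^{-1}\sum_i\min_j|y_i-\hat\nu_j|^2$. The constraint gives
\[
\ell_n\le-\frac d2\ln(2\pi a)-\frac{W}{2\kappa a}.
\]
For small $c$, no $k$ balls of radius $c\sqrt\eps$ contain half of the sample, so $W$ is bounded away from zero. It follows that $a$ is bounded away from $0$ and $\infty$, and then that $W$ is bounded. Hence every $m_j$ has a fitted mean within $O(\sqrt\eps)$, which we label $\hat\nu_j$.

Consider any subsequential limit $(\alpha_j',\nu_j',S_j')$ of $(\hat\alpha_j,(\hat\nu_j-m_j)/\sqrt\eps,\hat\Sigma_j/\eps)$. The fitted mixture density at $m_j+\sqrt\eps\,w$, multiplied by $\eps^{d/2}$, is uniformly bounded and tends locally uniformly to $\alpha_j'\mathcal N(w;\nu_j',S_j')$. Truncating its logarithm from below and then removing the truncation, we get
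\[
\limsup\ell_n\le\sum_j\alpha_j\int\mathcal N(w;0,S_j)\ln\{\alpha_j'\mathcal N(w;\nu_j',S_j')\}\,dw.
\]
By Gibbs' inequality the right side is less than $\ell^*$ unless $(\alpha_j',\nu_j',S_j')=(\alpha_j,0,S_j)$ for all $j$. Thus the rescaled parameters converge, and $\eps\ln(\hat z_j/\hat z_l)\to(Q_l-Q_j)/2$ locally uniformly.

It remains to check the closure condition. The polynomial $Q_j-Q_l$ has degree at most two and takes both signs. Its zero set is therefore nowhere dense and contains no local maximum. So every point outside $A_j$ is a limit of points that have no ties and satisfy $Q_l<Q_j$ for some $l$. The reverse inclusion holds because $A_j$ is open and disjoint from the other sets.
\end{proof}

\paragraph{Preliminary estimates.}
Put $V=\min_jV_j$, $\eta=b/\eps$, $L=\eps\ln(1/\eps)$ and $\mathcal C=\{V\le V^*+1\}$. Since $V_j$ grows at most quadratically near a zero, $c\eps^{d/2}\le Z_j\le C$. Therefore
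\begin{gather}
ce^{-V_j/\eps}\le p_j\le C\eps^{-d/2}e^{-V_j/\eps}\quad\text{on }\mathcal C,\label{dens}\\
\Pr\{V_{h_1}(y_1)\ge w\}\le C\eps^{-d/2}e^{-w/\eps}\quad\text{for }0\le w\le V^*+1.\label{tail}
\end{gather}
The second bound uses $e^{-V_j/\eps}\le e^{-w(1/\eps-1/\eps_0)}e^{-V_j/\eps_0}$ on $\{V_j\ge w\}$.

The rule that minimizes $V_j(y_1)$ errs only if $V_{h_1}(y_1)\ge V^*$. Outside $\bigcup_s\U_s$, compactness improves this to $V_{h_1}(y_1)\ge V^*+c$. The Bayes rule is pointwise at least as good. For a lower bound on $R_s$, integrate (\ref{dens}) over a ball of radius $\eps$ around the pass. We obtain
\begin{equation}
c\eps^de^{-V^*/\eps}\le R_s\le R^*\le C\eps^{-d/2}e^{-V^*/\eps},\qquad R^*-\sum_sR_s\le e^{-(V^*+c)/\eps}.
\label{risk}
\end{equation}
In particular, shrinking $\U_s$ changes $R_s$ only by a factor $1+o(1)$. Shrinking also changes $\zeta$ by only $o(1)$ on $\Omega$, because $\max_ju_j\to1$ on $\Omega$ away from the passes. We take $\U_s$ so small that $V_m>\max\{V_j,V_l\}+c$ on it for all $m$ outside its pair $(j,l)$. Under (\ref{band}), we also have $nR_s\to\infty$.

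To cover Corollary~\ref{universal}, we prove the first two lemmas under a weaker form of (\ref{band}):
\begin{equation}
\eta\to0,\qquad nb^{4d}e^{-v/\eps}\ge\ln n,\qquad v=v_n\in[v_0,V^*],
\label{bandv}
\end{equation}
where $v_0>0$ is fixed. Put $\Omega(a)=\{V\le v+aL\}$, so that $\Omega=\Omega(2d)$ when $v=V^*$. We write $\E_y$ and $\Pr_y$ for the walk started at a sample point $y$, with the data held fixed. Let $\xi=Y_1-Y_0$ and $\D F(y)=\E_yF(Y_1)-F(y)$. Note that $|\xi|\le Cb$.

\begin{lemma}
\label{step}
Assume (C1) and (\ref{bandv}). On events of probability tending to one, uniformly over sample points $y\in\Omega(3d)$,
\begin{equation}
\E_y\xi=b^2\nabla\ln p(y)+o(b\eta),\qquad \E_y\xi\xi^T=b^2\mathbf I+o(b^2).
\label{moments}
\end{equation}
On these events, if the first and second derivatives of $F$ are $O(1/\eps)$ on $\mathcal C$ and $f$ is smooth, then at the same points
\begin{equation}
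\D f(F)=b^2\Bigl\{f'(F)\nabla F\cdot\nabla\ln p+\tfrac12f''(F)|\nabla F|^2\Bigr\}+o(\eta^2)\|f\|_y,
\label{gen}
\end{equation}
where $\|f\|_y$ is the maximum of $|f'|$, $|f''|$ and $|f'''|$ on $[F(y)-1,F(y)+1]$.
\end{lemma}

\begin{proof}
On $\mathcal C$, the gradient of $\ln p$ is $O(1/\eps)$ and its Hessian is $O(1/\eps^2)$. For $w$ in the support of $K$ this gives
\[
p(y+bw)=p(y)\{1+bw\cdot\nabla\ln p(y)+O(\eta^2)\}.
\]
Condition on $y_i=y\in\Omega(3d)$ and put $M=(n-1)b^dp(y)$. By (\ref{dens}) and (\ref{bandv}),
\[
M\ge cnb^d\eps^{3d}e^{-v/\eps}\ge c\eta^{-3d}\ln n.
\]
Sum $K(w)$, $K(w)w$ and $K(w)ww^T$ over $w=(y_{i'}-y)/b$, $i'\ne i$, and divide by $M$. The three expectations are $1+O(\eta^2)$, $b\nabla\ln p(y)+O(\eta^2)$ and $\mathbf I+O(\eta)$. Before division, each entry is a sum of bounded independent terms with total variance $O(M)$. By Bernstein's inequality, outside an event of probability $O(n^{-2})$ the normalized deviations are $O(\sqrt{\ln n/M})=O(\eta^{3/2})$. The term $i'=i$ contributes $O(1/M)$. Taking ratios and a union bound over $i$ proves (\ref{moments}).

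The increment of $F$ is $\nabla F\cdot\xi+O(\eps\eta^2)$, which is $O(\eta)$. Taylor's formula for $f$ now gives (\ref{gen}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{partial}]
Fix $w<w'<V^*$. On $\{V_j\le w'\}$ the other components are exponentially smaller than $p_j$. By (\ref{moments}), the mean step there is $(b^2/\eps)\{-\nabla V_j+o(1)\}$. Stop the walk on leaving this set. Its martingale part has variance $O(tb^2)=O(\eps)$ at time $t$, and the flow $\varphi_j$ preserves $\{V_j\le w\}$. Doob's maximal inequality and Gronwall's lemma show that $Y_t-\varphi_j^\tau(y)\to0$ in $\Pr_y$-probability, uniformly over sample points in $\{V_j\le w\}$.

By (\ref{walk}) and (C3), we obtain the following. If a compact subset of $\{V_j<V^*\}$ is mapped into $A_l$ by $\varphi_j^\tau$, then with probability tending to one all observations in that subset receive label $l$.

For $0<w<I(\tau)$, the set $\{V_j\le w\}$ is mapped into $A_j$ for every $j$. Errors then require $V_{h_i}(y_i)>w$, so $N_t=O_P(n\eps^{-d/2}e^{-w/\eps})$ by (\ref{tail}). This is the required upper bound.

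For the lower bound, first suppose that $I(\tau)<V^*$. The infimum is attained at some $j$ and $y$. Fix $w\in(I(\tau),V^*)$. The map $\varphi_j^\tau$ is a local homeomorphism. By the closure condition in (C3), there is a closed ball in $\{V_j<w\}$ that it maps into some $A_l$ with $l\ne j$. All observations from component $j$ in this ball are misclassified. Their number is binomial with mean at least $cne^{-w/\eps}\to\infty$, which gives the bound.

If $I(\tau)=V^*$, condition on $y_1,\dots,y_n$. The error indicators are then independent, and their means sum to at least
\[
\sum_i\bigl\{1-\max_ju_j(y_i)\bigr\}=(1+o_P(1))\,nR^*.
\]
Since $nR^*\to\infty$, Chebyshev's inequality gives $N_t\ge(1-o_P(1))nR^*$, and (\ref{risk}) applies.

Finally, $I(0)>0$ because $A_j$ is an open neighborhood of $M_j$. By (C2), there is $c_0>0$ with $|\nabla V_j|^2\ge c_0$ on $\{I(0)\le V_j\le V^*\}$ for every $j$. Suppose that $I(\tau')<V^*$ is attained at $j$ and $y$. The trajectory from $y$ is outside $A_j$ at time $\tau'$, so $V_j\ge I(0)$ along it until that time. The point $\varphi_j^{\tau'-\tau}(y)$ is admissible in the definition of $I(\tau)$. Hence $I(\tau)\le I(\tau')-c_0(\tau'-\tau)$.
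\end{proof}

\begin{lemma}
\label{profile}
Assume (C1)--(C3), (\ref{time}) and (\ref{bandv}). Then
\[
\max_{i:\,y_i\in\Omega(2d)}\max_j\bigl|\hat z^{(t)}_{ij}-\zeta_j(y_i)\bigr|\parrow0.
\]
\end{lemma}

\begin{proof}
We work on the events of Lemma~\ref{step}. All estimates are uniform in the starting point.

\paragraph{Step 1: drift estimates.}
Suppose that $y\in\Omega(3d)$, that $p_j(y)$ is the largest component, and that $p_l(y)\ge e^{-1/\sqrt\eps}p_j(y)$ for some $l\ne j$. By (\ref{dens}), both $V_j(y)$ and $V_l(y)$ are at most $V^*+o(1)$. By compactness, $y$ is within $o(1)$ of a pass of the pair $(j,l)$.

At this pass write $\nabla V_j=\lambda\theta\nu$ and $\nabla V_l=-\lambda(1-\theta)\nu$, where $\lambda>0$ and $|\nu|=1$. Let $x=\ln(p_l/p_j)$ and $u=e^x/(1+e^x)$. Within $o(1)$ of the pass,
\[
\eps\nabla x=\lambda\nu+o(1),\qquad \eps\nabla\ln p=\lambda(u-\theta)\nu+o(1).
\]
So (\ref{gen}) becomes
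\begin{equation}
\D f(x)=\eta^2\lambda^2\bigl\{\tfrac12f''(x)+(u-\theta)f'(x)\bigr\}+o(\eta^2)\|f\|_y.
\label{layer}
\end{equation}

Let $\beta=\min_s\min\{\theta_s,1-\theta_s\}$. For a constant $T_0$ with $e^{-T_0}\le\beta/4$, put
\[
D_j=\{y\in\Omega(3d):p_l(y)\le e^{-T_0}p_j(y)\text{ for all }l\ne j\}.
\]
On $D_j$ we have $V_j\le V^*+o(1)$ and $\eps\nabla\ln p=-\nabla V_j+O(1-u_j)+O(\eps)$, with constants independent of $T_0$. Where $V_j\le V^*/2$, the term $1-u_j$ is $o(1)$. On the rest of $D_j$ it is at most $ke^{-T_0}$, and $|\nabla V_j|$ is bounded below by (C2) and compactness. We can therefore fix $T_0$ so large that $\eps\nabla V_j\cdot\nabla\ln p\le-\frac34|\nabla V_j|^2+o(1)$ on $D_j$. By (\ref{gen}), on $D_j$,
\begin{equation}
\D(V_j/\eps)\le\eta^2\bigl\{-\tfrac34|\nabla V_j|^2+o(1)\bigr\},\qquad
\D e^{V_j/\eps}\le\eta^2e^{V_j/\eps}\bigl\{-\tfrac14|\nabla V_j|^2+o(1)\bigr\}.
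\label{down}
\end{equation}

Next consider $\chi=\sum_{l\ne j}(p_l/p_j)^\beta$ on $D_j$. If $p_l/p_j\ge e^{-1/\sqrt\eps}$, then (\ref{layer}) applies to the $l$th term. Its drift is negative, since $\beta/2+u-\theta\le-\beta/4$. Otherwise (\ref{gen}) bounds its drift by $C\eta^2e^{-\beta/\sqrt\eps}$. Hence
\begin{equation}
\D\chi\le C\eta^2e^{-\beta/\sqrt\eps}\quad\text{on }D_j.
\label{chi}
\end{equation}

\paragraph{Step 2: the walk stays near a center.}
Fix $r>0$ with $2r<v_0$ and $\{V_j\le2r\}\subset A_j$ for all $j$. For large $n$, $\{V_j\le2r\}\subset D_j$. On this set, (\ref{down}) and (C2) give $\D e^{V_j/\eps}\le\eta^2e^{r/\eps}$. By optional stopping, a walk started in $\{V_j\le r\}$ leaves $\{V_j\le2r\}$ within $t$ steps with probability at most $(1+t\eta^2)e^{-r/\eps}$. This tends to zero by (\ref{time}).

\paragraph{Step 3: descent to a center.}
Fix $T>T_0$. Start at $y\in\Omega(9d/4)$ with $p_l(y)\le e^{-T}p_j(y)$ for all $l\ne j$. Let $\sigma$ be the first time at which the walk is in $\{V_j\le r\}$ or outside $D_j$. Before $\sigma$, the first bound in (\ref{down}) gives $\D(V_j/\eps)\le-c\eta^2$. Therefore
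\[
\E_y\sigma\le\frac{C}{\eps\eta^2}=\frac{C\eps}{b^2}=o(t).
\]
By the second bound, $e^{V_j/\eps}$ is a supermartingale until $\sigma$. Since $p_j(y)$ is the largest component, (\ref{dens}) gives $V_j(y)\le v+(9d/4+d/2)L+C\eps$. Outside $\Omega(3d)$ we have $V_j>v+3dL$. Thus
\[
\Pr\nolimits_y\{Y_\sigma\notin\Omega(3d)\}\le C\eps^{d/4}.
\]
By (\ref{chi}) and the bound on $\E_y\sigma$, we have $\E_y\chi(Y_\sigma)\le ke^{-\beta T}+o(1)$. On $\Omega(3d)\setminus D_j$ we have $\chi\ge e^{-\beta T_0}$. Markov's inequality, the strong Markov property and Step 2 now give
\begin{equation}
\Pr\nolimits_y\bigl\{V_j(Y_{t'})\le2r\text{ for all }t/2\le t'\le t\bigr\}\ge1-ke^{-\beta(T-T_0)}-o(1).
\label{trap}
\end{equation}

\paragraph{Step 4: leaving a pass.}
Now start at $y\in\Omega(2d)$ where the two largest components, $p_j$ and $p_l$, satisfy $|x|<T$. By Step 1, $y$ is within $o(1)$ of a pass $y_s^*$. Let $\sigma$ be the first time at which $|x|\ge T$ or the walk is outside $\Omega(9d/4)$. The set $\U_s\cap\Omega(3d)\cap\{|x|<T\}$ shrinks to $y_s^*$, and the steps have length $O(b)$. So the walk remains within $o(1)$ of $y_s^*$ until $\sigma$, and (\ref{layer}) applies.

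Taking $f(x)=e^{4x}$ gives $\D f(x)\ge c_T\eta^2$ before $\sigma$. Since $|x(Y_\sigma)|\le T+1$, we get $\E_y\sigma\le C_T\eta^{-2}=o(t)$. Splitting the displacement into its drift and martingale parts,
\[
\E_y|Y_\sigma-y|\le Cb\eta\,\E_y\sigma+Cb(\E_y\sigma)^{1/2}\le C_T\eps=o(L).
\]
As $V$ is Lipschitz near the pass, $Y_\sigma\in\Omega(9d/4)$ with probability $1-o(1)$.

The derivative $G_\theta'$ is proportional to $e^{2\theta x}(1+e^x)^{-2}$, so $G_\theta''=2(\theta-u)G_\theta'$. By (\ref{layer}), $\D G_\theta(x)=o(\eta^2)$ before $\sigma$. Hence $\E_yG_\theta(x(Y_\sigma))=G_\theta(x(y))+o(1)$, which implies
\begin{align*}
\Pr\nolimits_y\{x(Y_\sigma)\ge T\}&\ge G_\theta(x(y))-G_\theta(-T)-o(1),\\
\Pr\nolimits_y\{x(Y_\sigma)\le-T\}&\ge1-G_\theta(x(y))-\{1-G_\theta(T)\}-o(1).
\end{align*}
With probability $1-o(1)$ we have $\sigma\le t/2$, and (\ref{trap}) applies from $Y_\sigma$ to the component that dominates there.

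\paragraph{Step 5: conclusion.}
By (C3), $\hat z_j\parrow1$ uniformly on $\{V_j\le2r\}$. Also $\zeta_l=G_\theta(x)+o(1)$ on $\U_s$. Every sample point of $\Omega(2d)$ is covered by Step 3 or Step 4. So (\ref{walk}) gives
\[
\hat z^{(t)}_{ij}\ge\zeta_j(y_i)-\delta_T-o_P(1)
\]
uniformly over $j$ and $y_i\in\Omega(2d)$, where $\delta_T\to0$ as $T\to\infty$. Both vectors sum to one, so the matching upper bound follows. Let $n\to\infty$ and then $T\to\infty$.
\end{proof}

\begin{lemma}
\label{mass}
Assume (C1) and (C2). At a pass $y_s^*$ of the pair $(j,l)$, let $x=\ln(p_l/p_j)$ and $\theta=\theta_s$. For every fixed real $a$,
\[
\frac1{R_s}\int_{\U_s\cap\{x>a\}}p_j\to(1-\theta)e^{-\theta a},\qquad
\frac1{R_s}\int_{\U_s\cap\{x<a\}}p_l\to\theta e^{(1-\theta)a}.
\]
\end{lemma}

\begin{proof}
On their domains, both integrands are at most $e^{|a|}\min\{p_j,p_l\}$. By (\ref{risk}) we may therefore shrink $\U_s$. With $\lambda$ and $\nu$ as in Step 1 above, take the cylinder
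\[
\{y_s^*+w\nu+y':|w|<r_1,\ y'\perp\nu,\ |y'|<r_2\}.
\]
Choose $r_1$ small and then $r_2$ much smaller. Then $-\eps\partial_\nu\ln p_j$ and $\eps\partial_\nu\ln p_l$ lie between two positive constants. On each segment with fixed $y'$, the function $x$ increases from below $-c/\eps$ to above $c/\eps$. Let $y^0=y^0(y')$ be its zero, and put $J=(\eps/\lambda)\int p_j(y^0)\,dy'$.

Use $x$ as the coordinate on a segment. The integral of $p_j$ over its part with $x>a$ is
\[
\frac\eps\lambda\,p_j(y^0)\int_{x>a}\frac{p_j}{p_j(y^0)}\,\frac{\lambda}{\eps\partial_\nu x}\,dx.
\]
The last integrand is at most $C_ae^{-cx}$. As $n\to\infty$ and $y'\to0$, we have $y^0\to y_s^*$, and the integrand tends to $e^{-\theta x}$. The same argument applies to $p_l$ on $\{x<a\}$, with bound $C_ae^{cx}$ and limit $e^{(1-\theta)x}$.

The other components contribute $o(R_s)$ on $\U_s$, so the two bounds at $a=0$ give $R_s\le CJ$. For fixed $\delta>0$ and $|y'|>\delta$, we have $p_j(y^0)=p_l(y^0)\le e^{-(V^*+c_\delta)/\eps}$. These segments contribute $o(J)$ by (\ref{risk}). By dominated convergence, the two integrals in the lemma are
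\[
J\{e^{-\theta a}/\theta+o(1)\}\qquad\text{and}\qquad J\{e^{(1-\theta)a}/(1-\theta)+o(1)\}.
\]
Adding them at $a=0$ gives $R_s=(1+o(1))J/\{\theta(1-\theta)\}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) By (\ref{tail}) and (\ref{risk}), $\Pr(y_1\notin\Omega)\le C\eps^{3d/2}e^{-V^*/\eps}=o(R_s)$ for every $s$. The rest is Lemma~\ref{profile} with $v=V^*$.

\medskip
(b) The count $N^*$ is binomial with mean $nR^*\to\infty$, so $N^*=(1+o_P(1))n\sum_sR_s$. By (a), observations outside $\Omega$ are negligible. On $\Omega\setminus\bigcup_s\U_s$ we have $\max_ju_j\to1$ uniformly. With probability tending to one, imputation agrees there with the Bayes rule, which makes $o_P(nR^*)$ errors on that set by (\ref{risk}). Observations in $\U_s$ from components outside its pair $(j,l)$ are negligible by (\ref{tail}).

Fix $\delta>0$ and write $\theta=\theta_s$. By (a), with probability tending to one, observations in $\U_s\cap\Omega$ receive label $l$ if $x>x_\theta+\delta$ and label $j$ if $x<x_\theta-\delta$. Up to $o_P(nR_s)$, the number of errors in $\U_s$ therefore lies between the two binomial counts
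\[
\#\bigl\{i:y_i\in\U_s,\text{ and either }h_i=j,\ x(y_i)>x_\theta\pm\delta\text{ or }h_i=l,\ x(y_i)<x_\theta\mp\delta\bigr\}.
\]
By Lemma~\ref{mass}, these counts divided by $nR_s$ converge in probability to
\[
(1-\theta)e^{-\theta(x_\theta\pm\delta)}+\theta e^{(1-\theta)(x_\theta\mp\delta)}.
\]
Let $\delta\to0$ and sum over the passes.

\medskip
(c) The weighted inequality of arithmetic and geometric means gives $\rho(\theta)\ge1$, with equality exactly when $x_\theta=0$. Since $x_{1-\theta}=-x_\theta$, we have $\rho(1/2)=1$ and $\rho(1-\theta)=\rho(\theta)$. So let $\theta<1/2$.

The $\mathrm{Beta}(2\theta,2-2\theta)$ density is then decreasing, so $B_\theta$ is concave. This law has mean $\theta$, and Jensen's inequality gives $B_\theta(\theta)\ge1/2$. Hence
\begin{equation}
e^{x_\theta}\le\frac{\theta}{1-\theta}<1,
\label{median}
\end{equation}
and in particular $\rho(\theta)>1$.

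Put $a=2\theta$ and $\gamma=\Gamma(1+a)\Gamma(2-a)$. The reflection formula and Euler's product for the sine give
\[
\frac1\gamma=\frac{\sin\pi a}{\pi a(1-a)}=\prod_{m\ge1}\Bigl(1+\frac am\Bigr)\Bigl(1-\frac a{m+1}\Bigr)=\prod_{m\ge1}\Bigl(1+\frac{a(1-a)}{m(m+1)}\Bigr).
\]
Therefore
\begin{equation}
1\ge\gamma\ge e^{-a(1-a)}>1-2\theta+4\theta^2.
\label{gamma}
\end{equation}
The equation defining $x_\theta$ is
\[
\frac12=\frac{2\theta}{\gamma}\int_{-\infty}^{x_\theta}\frac{e^{2\theta x}}{(1+e^x)^2}\,dx.
\]
By (\ref{median}), $(1+e^x)^{-2}$ lies between $(1-\theta)^2$ and $1$ on the range of integration. Thus
\[
\frac{2(1-\theta)^2}{\gamma}\le e^{-2\theta x_\theta}\le\frac2\gamma.
\]
Now $\rho(\theta)^2=e^{-2\theta x_\theta}(1-\theta+\theta e^{x_\theta})^2$, and (\ref{median}) gives
\[
(1-\theta)^2\le(1-\theta+\theta e^{x_\theta})^2\le(1-\theta)^2+2\theta^2+\frac{\theta^4}{(1-\theta)^2}\le1-2\theta+4\theta^2.
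\]
Together with (\ref{gamma}), these bounds yield $\sqrt2\,(1-\theta)^2\le\rho(\theta)<\sqrt2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{universal}]
By passing to subsequences, assume that $\eps\ln n\to\ell\in[0,\infty]$.

\paragraph{Case 1: $\ell=0$.}
Fix $r>0$ with $\{V_j\le r\}\subset A_j$ for all $j$. By (\ref{tail}), with probability tending to one $V_{h_i}(y_i)\le r$ for every $i$. The compact sets $\{V_j\le r\}$ are disjoint, so for large $n$ the walk cannot move between them. By (C3), $\Pr(N_t=0)\to1$.

\paragraph{Case 2: $\ell>0$.}
Now $\eta\to0$ and $tb^2\to1$. Conditions (\ref{time}) and (\ref{bandv}) hold with
\[
v=\min\{V^*,\ \eps\ln(nb^{4d}/\ln n)\}\to\min\{V^*,\ell\}.
\]
Along the indices with $v=V^*$, Theorem~\ref{main} gives $\Pr(N_t\le\sqrt2N^*)\to1$.

Along the other indices, $ne^{-v/\eps}=(\ln n)^{8d+1}$. By Lemma~\ref{profile}, there is a fixed $\delta>0$ such that, with probability tending to one, every misclassified observation has $y_i\notin\Omega(2d)$ or $1-u_{h_i}(y_i)\ge\delta$. Moreover,
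\[
\E\{1-u_{h_1}(y_1)\}=\E\Bigl\{1-\sum_ju_j(y_1)^2\Bigr\}\le2R^*.
\]
Markov's inequality, (\ref{tail}) and (\ref{risk}) give $N_t=O_P(n\eps^{-d/2}e^{-v/\eps})=O_P((\ln n)^{17d/2+1})$. Finally, $17d/2+1<10d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{recal}]
Continuity of $\psi$ is clear. For monotonicity we show that the laws $G_\theta$ are ordered in the convex transform order of \citet{vanZwet1964}, using the usual device of counting crossings. Let $\theta<\theta'$ and $\Phi=G_{\theta'}^{-1}\circ G_\theta$.

Suppose that a line $ax+a'$ meets the graph of $\Phi$ three times. Then $a>0$, and $G_\theta(x)-G_{\theta'}(ax+a')$ has three zeros and vanishes at $\pm\infty$. By Rolle's theorem, $G_\theta'(x)=aG_{\theta'}'(ax+a')$ at four points. Since $G_\theta'$ is proportional to $q_\theta^{-2}$, the function $q_\theta(x)-Cq_{\theta'}(ax+a')$ has four zeros for some $C>0$. A nonzero linear combination of at most four real exponentials has at most three zeros, so this function vanishes identically. Comparing exponents gives $\theta=a\theta'$ and $1-\theta=a(1-\theta')$. This contradicts $\theta<\theta'$.

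The second divided differences of $\Phi$ therefore never vanish. By continuity they have one sign, so $\Phi$ is strictly convex or strictly concave. The ratio $\Phi(x)/x$ tends to $\theta/\theta'<1$ at $-\infty$ and to $(1-\theta)/(1-\theta')>1$ at $+\infty$. Hence $\Phi$ is strictly convex.

Put $H_\theta=G_\theta'\circ G_\theta^{-1}$. Then $H_\theta/H_{\theta'}=\Phi'\circ G_\theta^{-1}$ is strictly increasing, and so is $H_{\theta'}^{-3/2}/H_\theta^{-3/2}$. The substitution $z=G_\theta(x)$ gives
\[
\psi(\theta)=\int_{1/2}^{3/4}H_\theta(z)^{-3/2}dz\Bigg/\int_{1/4}^{1/2}H_\theta(z)^{-3/2}dz.
\]
It follows that $\psi(\theta')>\psi(\theta)$.

By Lemma~\ref{mass}, for fixed $a<a'$,
\[
\frac{\#\{i:y_i\in\U_s,\ a<x(y_i)\le a'\}}{nR_s}\parrow\theta(1-\theta)\int_a^{a'}q_\theta(x)\,dx.
\]
Use Theorem~\ref{main}(a) to bracket $n_+$ and $n_-$ between such counts, as in the proof of Theorem~\ref{main}(b). This gives $n_+/n_-\parrow\psi(\theta)$, and therefore $\hat\theta\parrow\theta$.

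The map $(\theta,z)\mapsto B_\theta^{-1}(z)$ is uniformly continuous for $z\in[0,1]$ and $\theta$ in a compact subset of $(0,1)$. Also $\zeta_2=B_\theta(u_2)+o(1)$ throughout $\Omega$, because outside $\U_s$ the probability $u_2$ is within $o(1)$ of $0$ or $1$. Theorem~\ref{main}(a) now gives the uniform convergence of $\tilde z_{i2}$. Repeating the proof of Theorem~\ref{main}(b) with $0$ in place of $x_\theta$ gives $\tilde N_t/N^*\parrow1$.
\end{proof}

\end{document}
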